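\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\Diff}{\mathrm{Diff}_0}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{Stochastic Contraction by Periodic Feedback\\
and the Fundamental Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No deterministic system on a closed manifold is globally contracting.
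With noise, the laws of trajectories can contract in the Wasserstein
distance of a Riemannian metric, but this has been established only
for special geometries and noises. This paper shows that, when the
drift and the metric may be time-periodic, a closed connected manifold
carries such a system if and only if its fundamental group is finite.
In every dimension other than three, and also on $S^3$ and $SO(3)$,
the noise can be prescribed: if the fundamental group is finite, the
actuators are bracket generating and the noise has rank at least two
everywhere, then a smooth periodic feedback achieves contraction at
any desired rate, however weak the noise. A single Wiener process never
suffices on a manifold that is not simply connected.
\end{abstract}

\section{Introduction}

Contraction theory deduces global convergence from a pointwise
inequality in a Riemannian metric~\cite{LS}. Its stochastic version
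was first developed for state-independent metrics~\cite{PTS}.
Pham and Slotine~\cite{PS} considered time- and state-dependent
metrics in order to reach more systems (see also~\cite{DCH,TCS}).
This raises the question of how far such metrics can reach.

In those works the noise-free dynamics is contracting and the noise
is a perturbation. That excludes all closed state spaces (compact,
without boundary), such as spheres and rotation groups, because the
flow is onto and cannot shrink the diameter. The same spaces obstruct
global stabilization by continuous feedback~\cite{BB}. However, noise
interacts with a state-dependent metric through second-order terms.
These are absent from the estimate of~\cite{PS}, which evaluates the
metric along the unperturbed geodesic, and they can \emph{create}
contraction.

Several instances are known. Under \emph{common} noise~\cite{KLS},
mean square contraction on a closed manifold requires
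$\pi_1=\pi_2=0$~\cite{ER}, which rules out $S^2$ and $SO(3)$.
Contraction of \emph{laws} is less restrictive. When the noise is the
Brownian motion of the contraction metric itself, it amounts to
positive Bakry--\'Emery curvature~\cite{RS,Wu}. This forces a finite
fundamental group~\cite{Lott}, and has been achieved on particular
families, including simply connected spin $5$-manifolds~\cite{RT} and
homotopy spheres~\cite{Li}. Recently, Wu~\cite{Wu} gave a differential
criterion for Wasserstein contraction under general noise, and made a
system on $S^2$ globally contracting by designing its noise.

Here we show that, once time-periodic feedback and metrics are
allowed, a closed connected manifold carries a system whose laws
contract if and only if its fundamental group is finite
(Corollary~\ref{cor}). The main result, Theorem~\ref{th:main}, needs no
design of the noise. It applies to any drift, any bracket generating
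actuators and any noise of rank at least two everywhere, provided that
the dimension is not three or that the manifold is $S^3$ or $SO(3)$.
It may be compared with Coron's theorem that periodic feedback
stabilizes every controllable driftless system on $\R^n$~\cite{Coron}.
It is an existence result and gives no bound on the feedback gains.

Section~\ref{sec:obs} defines contraction and proves the topological
obstruction. Section~\ref{sec:man} describes what feedback can do in a
short time. Section~\ref{sec:handles} uses noise to clear all handles
of index at least two at a bounded cost, which leaves a graph.
Section~\ref{sec:graph} contracts this graph by an arbitrary factor,
using noise to pass to a tower of double covers.
Section~\ref{sec:main} proves the main theorem, and
Section~\ref{sec:conc} concludes.

\section{Contraction and its topological obstruction}
\label{sec:obs}

Let $\X$ be a closed connected manifold of dimension $n\ge1$, with a
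reference metric $g$ and norm $|\cdot|$. Consider the Stratonovich
system
\begin{equation}\label{eq:sys}
 d\bfa=\Big(\bff(\bfa)+\sum_j u_j(\bfa,t)\bfh_j(\bfa)\Big)dt
       +\sum_{i=1}^m\sigma_i(\bfa)\circ dW_i .
\end{equation}
All vector fields are smooth, and the feedback $u$ is smooth and
bounded. Let $P_{s,t}(x)$ be the law of $\bfa(t)$ given $\bfa(s)=x$.
For a metric $\bfM$ with distance $d_\bfM$, the squared Wasserstein
distance $\Wa_\bfM^2$ between two laws is the infimum of
$\E\,d_\bfM^2(\bfa,\bfb)$ over their couplings.

Let $\bfM(t)$ be a smooth time- and state-dependent Riemannian metric,
bounded above and below by constant positive multiples of $g$. We call
(\ref{eq:sys}) \emph{stochastically contracting} in $\bfM$, with rate
$\lambda>0$, if for all $x,x'$ and $0\le s\le t$,
\begin{equation}\label{eq:def}
 \Wa_{\bfM(t)}\big(P_{s,t}(x),P_{s,t}(x')\big)
 \le e^{-\lambda(t-s)}d_{\bfM(s)}(x,x').
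\end{equation}
There is no prefactor and no residual term. The condition is stronger
than exponential mixing: by Theorem~\ref{th:nec} below, Brownian motion
on the circle satisfies it in no metric.

The noises of two neighbouring trajectories may be rotated relative to
each other without changing their laws. We use the infinitesimal form
of this freedom, as in~\cite{Wu} (see also~\cite{ELL}). A \emph{gauge}
is a smooth, possibly time-dependent, one-form $\omega$ with values in
the antisymmetric $m\times m$ matrices. In a chart where
(\ref{eq:sys}) has the It\^o form $d\bfa=\bar\bff\,dt+\sigma\,dW$, the
associated virtual displacement obeys
\begin{equation}\label{eq:var}
 d\bfv=D\bar\bff\,\bfv\,dt+\big(D\sigma\,\bfv+\sigma\,\omega(\bfv)\big)dW .
\end{equation}
This equation does not depend on the chart, since the additional It\^o
term in a change of coordinates pairs a symmetric Hessian with the
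antisymmetric $\omega$. The gauge is a tool of the analysis and has no
effect on (\ref{eq:sys}).

Consider the Banach space of functions $\Psi(x,v)=\alpha(x)+Q_x(v,v)$
on $T\X$, where $\alpha$ is a continuous function and $Q$ a continuous
field of quadratic forms, with the supremum norm over $|v|\le1$. We
write $Q(v)$ for $Q_x(v,v)$, and $\|Q\|_H$ for the supremum restricted
to $x\in H$. Define
\[
 T_{s,t}\Psi(x,v)=\E\big[\Psi(\bfa(t),\bfv(t))\mid
 \bfa(s)=x,\ \bfv(s)=v\big],
\]
and let $\A_t$ be the generator. As (\ref{eq:var}) is linear in $\bfv$,
the positive operator $T_{s,t}$ maps quadratic forms to quadratic
forms. We use the following standard facts~\cite{Kunita}. Solutions
are smooth in their initial conditions, in every $L^p$. The vector
$\bfv(t)$ has moments of all orders, and $\|T_{s,t}\|\le e^{C(t-s)}$ on
bounded time intervals. For smooth $\Psi$, the function $T_{s,t}\Psi$
is smooth and solves the backward equation. Throughout, $C$ is a
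constant which may change from line to line.

We first relate these operators to contraction.

\begin{prop}\label{p:metric}
(i) If two metrics satisfy $T_{s,t}g_1\le\mu g_0$, then
$\Wa_{g_1}(P_{s,t}(x),P_{s,t}(x'))\le\sqrt\mu\,d_{g_0}(x,x')$.

(ii) If $u$ and $\omega$ have period $L$ and
$\|T_{0,L}g\|<e^{-2\lambda L}$, there is a smooth $L$-periodic metric
with
\begin{equation}\label{eq:cert}
 \partial_t\bfM+\A_t\bfM\le-2\lambda\bfM ,
\end{equation}
and the system is stochastically contracting in $\bfM$ with rate
$\lambda$.
\end{prop}

\paragraph*{Proof} (i) Embed $\X$ in a Euclidean space, with tangent
projections $\Pi_x$. Start $\bfa$ at $x$ and $\bfb$ at $x'$, and drive
$\bfb$ by
\[
 dW'=\exp\big(\omega(\Pi_\bfa(\bfb-\bfa))\big)\,dW .
\]
By L\'evy's criterion $W'$ is a Wiener process, so this is a coupling.
The pair solves an equation with smooth coefficients, $\bfb=\bfa$ when
$x'=x$, and the derivative of $\bfb$ in $x'$ at $x'=x$ solves
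(\ref{eq:var}). Hence, along any unit speed $g_0$-geodesic, the curve
of laws $P_{s,t}(\cdot)$ has $\Wa_{g_1}$-speed at most $\sqrt\mu$ at
every point. Integrate along a minimizing geodesic.

(ii) For a large integer $N$, one has
$e^{2\lambda NL}T_{t,t+NL}\,g\le g$ for all $t$. The form
\[
 \bfM(t)=\int_t^{t+NL}e^{2\lambda(s-t)}T_{t,s}\,g\,ds
\]
is smooth, periodic and positive definite. The backward equation gives
\[
 \partial_t\bfM+\A_t\bfM=-2\lambda\bfM-g+e^{2\lambda NL}T_{t,t+NL}\,g
 \le-2\lambda\bfM .
\]
Thus $T_{s,t}\bfM(t)\le e^{-2\lambda(t-s)}\bfM(s)$, and (i) applies.
$\Box$

\medskip
We can now prove the obstruction. Part (i) is of Bonnet--Myers type
(compare~\cite{Lott,Oll}). Part (ii) reduces to the shrinking of loops
by a stable flow, as in~\cite{ER}.

\begin{theorem}\label{th:nec}
Assume that (\ref{eq:sys}) is stochastically contracting. Then
(i) $\pi_1(\X)$ is finite, and (ii) if $m=1$, then $\pi_1(\X)$ is
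trivial.
\end{theorem}

\paragraph*{Proof} (i) Lift the system and the metrics to the universal
cover, and let $\Wa^1_t$ be the $L^1$ Wasserstein distance of $\bfM(t)$
there. Choose $r>0$ such that the covering map preserves all
$\bfM(t)$-distances between points at $g$-distance at most $3r$. In a
short time $\delta$, a trajectory moves by more than $r$ with
probability $O(\delta^4)$, and its displacement has bounded second
moment. Lifting an optimal coupling therefore gives, for
$d_g(x,x')\le r$,
\[
 \Wa^1_{s+\delta}\big(P_{s,s+\delta}(x),P_{s,s+\delta}(x')\big)
 \le e^{-\lambda\delta}d_{\bfM(s)}(x,x')+C\delta^2 .
\]
By subdividing a geodesic, this holds for all $x,x'$ with error
$C\delta^2(1+d_{\bfM(s)}(x,x'))$. Composing these estimates and letting
$\delta\to0$ shows that the lifted system contracts $\Wa^1$ at rate
$\lambda$.

Fix $x$ and put $\nu_N=P_{0,N}(x)$. Comparing $P_{k,N}(x)$ with
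$P_{k+1,N}(x)$ for each $k$ gives
\[
 \Wa^1_N(\nu_N,\delta_x)\le\sum_{k=0}^{N-1}e^{-\lambda(N-k-1)}
 \Wa^1_{k+1}(P_{k,k+1}(x),\delta_x)\le C,
\]
so $(\nu_N)$ is tight. For every deck transformation $\gamma$, the
distance between $\nu_N$ and $\gamma_*\nu_N=P_{0,N}(\gamma x)$ tends to
zero. A limit point is thus a probability measure invariant under
$\pi_1(\X)$. The translates of a fundamental domain have equal masses
which sum to one, so there are finitely many of them.

(ii) The function $D=d^2_{\bfM(t)}$ is smooth near the diagonal. Fix
$t,x$ and a nearby $x'$, and put
$c=\partial_x\partial_{x'}D(\sigma(x),\sigma(x'))$. If $\sigma(x)=0$
then $c=0$, and otherwise $c<0$ for $x'$ close to $x$. Up to
$O(\delta)$ in $L^2$, the increments of the two trajectories over a time
$\delta$ are $\sigma(x)\xi$ and $\sigma(x')\xi'$, with $\xi,\xi'$
centred of variance $\delta$. In the Taylor expansion of $\E D$ to order
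$\delta$, the only term which depends on the coupling is
$c\,\E[\xi\xi']\ge c\delta$, and common noise gives equality.

Hence (\ref{eq:def}) implies $(\partial_t+\mathcal G)D\le-2\lambda D$
at $(x,x')$, where $\mathcal G$ generates the pair under common noise.
Put $x'=x+\epsilon v$, divide by $\epsilon^2$ and let $\epsilon\to0$.
This gives (\ref{eq:cert}) with $\omega=0$, in which case $\bfv$ is the
derivative of the stochastic flow. The expected length of the image of
any smooth loop then tends to zero. Since short loops are contractible,
so are all loops. $\Box$

\section{What feedback can do in a short time}
\label{sec:man}

From now on we assume:
\begin{description}
\item[(H1)] the fields $\bfh_j$ and their iterated Lie brackets span
 every tangent space;
\item[(H2)] the vectors $\sigma_1(x),\dots,\sigma_m(x)$ span a space of
 dimension at least two, for every $x$.
\end{description}

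A \emph{manoeuvre} is a smooth feedback and a gauge on a finite time
interval, both vanishing near its ends. Let $\Sc_\tau$ be the closure,
in the strong operator topology, of the set of operators of manoeuvres
of duration at most $\tau$, and let $\Sc_0=\bigcap_{\tau>0}\Sc_\tau$.
Performing $T$ and then $T'$ gives the operator $TT'$. Since products
are separately continuous,
$\Sc_\tau\Sc_{\tau'}\subset\Sc_{\tau+\tau'}$. Our goal is to make
$\|Tg\|$ arbitrarily small with $T\in\Sc_\tau$.

Operators converge strongly when the vector fields and gauges converge
smoothly. This follows from Duhamel's formula
\begin{equation}\label{eq:duh}
 (T'_{0,t}-T_{0,t})\Psi=\int_0^tT'_{0,s}(\A'_s-\A_s)T_{s,t}\Psi\,ds
\end{equation}
and the density of smooth $\Psi$. The same formula allows us to switch
a gauge off near the ends of its time interval.

Let $\Diff$ be the group of diffeomorphisms isotopic to the identity.
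For a smooth map $\Phi$, put
$T_\Phi\Psi(x,v)=\Psi(\Phi(x),D\Phi\,v)$.

\begin{prop}\label{p:diff}
If $\Phi$ belongs to $\Diff$, or is a $C^1$ limit of elements of
$\Diff$, then $T_\Phi\in\Sc_0$.
\end{prop}

\paragraph*{Proof} Agrachev and Caponigro~\cite{AC} proved that, under
(H1), every element of $\Diff$ is a finite composition of time-one flows
of fields $\alpha\bfh_j$ with $\alpha\in C^\infty(\X)$. It is therefore
the time-one map of $\sum_j u_j(x,t)\bfh_j$ for a smooth $u$ vanishing
near $t=0$ and $t=1$. Apply the feedback $\delta^{-1}u(x,t/\delta)$
for a time $\delta$, with zero gauge. In rescaled time, $\bff$ and
$\sigma$ are multiplied by $\delta$ and $\sqrt\delta$, so the operators
converge to $T_\Phi$. Finally, $C^1$ convergence of maps implies strong
convergence of their operators. $\Box$

\medskip
We next put the noise in a standard form. Fix a smooth nonincreasing
$\chi\ge0$ which equals $1$ on $[0,1]$ and is positive exactly on
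$[0,2)$. Let $\varphi_t$ be the flow of the field $\chi(|y|)y$ on
$\R^k$. The formula $\psi(y)=\varphi_t(e^{-t}y)$, for $t$ large, defines
a diffeomorphism from $\R^k$ onto $\{|y|<2\}$. It is the identity on the
unit ball, and $\varphi_t(\psi(y))=\psi(e^ty)$. Since $\chi$ is
nonincreasing, for $t\ge0$ and $0<|y|\le2$,
\begin{equation}\label{eq:rad}
 |D\varphi_t(y)|\le\frac{|\varphi_t(y)|}{|y|}\le\min\Big(e^t,\frac2{|y|}\Big),
 \qquad\text{and}\qquad |D\psi|\le1 .
\end{equation}
For $k=2$, let $Y_1,Y_2$ be the images under $\psi$ of the coordinate
fields, extended by zero. A \emph{box} is a compact set
$\{|y|\le2\}\times B$ in a chart $(y,z)\in\R^2\times\R^{n-2}$, where $B$
is a ball or a product of balls.

\begin{prop}\label{p:noise}
The fields $Y_1,Y_2$ are smooth. Take any box and any smooth
$\beta(z)\ge0$ supported in the interior of $B$ (a constant if $n=2$).
For any smooth drift $\bfw$, any gauge and any finite time interval, the
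operator of
\begin{equation}\label{eq:ideal}
 d\bfa=\bfw(\bfa,t)\,dt+\beta\,(Y_1\circ dW_1+Y_2\circ dW_2)
\end{equation}
belongs to $\Sc_0$.
\end{prop}

\paragraph*{Proof} By (H2), there is a small sphere $\Sigma$ of
codimension two (a point if $n=2$) whose normal space is spanned by the
noise over some disc of $\Sigma$. Take tubular coordinates
$(y,z)\in\{|y|<3\}\times\Sigma$, and let $A(z)$ be the $2\times m$ matrix
of $y$-components of $\sigma$ at $y=0$. After a linear change of $y$
depending on $z$, we have $AA^\top=c^2I$ over that disc, with $c>0$
constant.

By the disc theorem~\cite{Hirsch}, any two boxes are related by an
element of $\Diff$, up to a reflection of $y_1$ which only changes the
sign of $W_1$. By Proposition~\ref{p:diff}, we may therefore assume that
our box lies over this disc.

Let $\varphi_t$ act on $y$, and extend it by the identity. We claim that
$S_t=e^{-t}(\varphi_t)_*\sigma_i$ is bounded in every $C^r$, uniformly
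in $t\ge0$. On $|y|\le1$ this is clear, because
\[
 S_t=\big(\sigma_i^y(e^{-t}y,z),\ e^{-t}\sigma_i^z(e^{-t}y,z)\big).
\]
An orbit starting in $|y|\ge1/2$ spends a uniformly bounded time outside
any given neighbourhood of $\{|y|\ge2\}$, a set on which the Jacobian of
$\chi(|y|)y$ vanishes. Apply Gronwall's inequality to the successive
variational equations. For each $\eta>0$, it shows that the derivatives
up to order $r+1$ of $\varphi_s$ on $|y|\ge1/2$, and of its inverse on
the image, are $O(e^{\eta s})$. At a point with $|y|>1$, take the largest
$s\le t$ with $|\varphi_{-s}(y)|\ge3/4$, and write
$S_t=e^{-s}(\varphi_s)_*S_{t-s}$. Near $\varphi_{-s}(y)$ the field
$S_{t-s}$ is bounded in $C^r$, since either $s=t$ or that point has norm
$3/4$. Taking $\eta$ small proves the claim.

Pointwise, $S_t$ converges to $A_{1i}Y_1+A_{2i}Y_2$. By the claim, the
convergence is smooth and the $Y_a$ are smooth. Now put
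\[
 \Phi(y,z)=\big(\varphi_{t+\log(\beta(z)+\epsilon)}(y),z\big).
\]
Since $(\varphi_s)_*Y_a=e^sY_a$, letting $t\to\infty$ and then
$\epsilon\to0$ gives the smooth limits
\[
 c^{-1}e^{-t}\Phi_*\sigma\to\beta\,(Y_1\ Y_2)\,A/c,
 \qquad e^{-2t}\Phi_*\bff\to0 .
\]
Perform $\Phi^{-1}$, let the system run without feedback for a time
$c^{-2}e^{-2t}s$ with the pulled-back gauge, and perform $\Phi$. In the
limit, $\Sc_0$ contains the time-$s$ operator of the driftless system
with noise $\beta(Y_1\ Y_2)A/c$ and any time-independent gauge.

Complete $A/c$ to an orthogonal $m\times m$ matrix $O(z)$ over the disc.
Replacing $dW$ by $O\,dW$ turns this noise into that of
(\ref{eq:ideal}). It creates no drift, since $z$ is constant along
trajectories. It changes the gauge by a conjugation and by the
antisymmetric term $dO\,O^\top$, so every gauge is still available.

Finally, alternate such operators with the flow of $\bfw$, freezing the
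coefficients on intervals of length $\delta$. Each step has norm at most
$e^{C\delta}$, and differs from the corresponding step of
(\ref{eq:ideal}) by $O(\delta^2)$ on smooth $\Psi$. Telescoping, as in
(\ref{eq:duh}), gives strong convergence as $\delta\to0$. $\Box$

\section{Clearing the handles of index at least two}
\label{sec:handles}

To push the state out of a handle of index $k$, one dilates its $k$ core
coordinates $y$, which stretches displacements by $1/|y|$. For $k\ge3$,
a random translation makes this stretch square integrable, as in the
deformation theorem of Federer and Fleming~\cite{FF}. For $k=2$ the
integral diverges, and a gauge is needed. We use the connection form of
a shrinking cigar metric $|dy|^2/(|y|^2+\theta)$.

\begin{prop}\label{p:handle}
Let $H'\subset H\subset\X$ be compact $n$-dimensional submanifolds,
where $H$ is obtained from $H'$ by attaching a handle of index $k\ge2$.
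There is a constant $C_H$ such that, for every form $Q\ge0$,
\[
 \inf_{T\in\Sc_0}\|TQ\|_H\le C_H\|Q\|_{H'} .
\]
\end{prop}

\paragraph*{Proof} Choose a chart $\{|y|<10,\ |z|<2\}\subset
\R^k\times\R^{n-k}$ around the co-core $\{y=0\}$ of the handle, in which
$H$ is $\{|z|\le1\}$. All the fields below are supported in this chart
and preserve $z$. They are cut off in $z$ only outside a neighbourhood
of $\{|z|\le1\}$. They therefore preserve $H$, and that cutoff plays no
role for trajectories starting in $H$.

For $0<\delta<1/3$, let $\Phi_\delta$ be the dilation
$\varphi_t$ with $e^t=\delta^{-1/2}$. Put
$\rho_\delta=\delta+\min(|y|^2,1)$, extended by $\delta+1$ outside the
chart. We will construct a process, with operator in $\Sc_0$, whose
final state $(\bfa,\bfv)$ satisfies
\begin{equation}\label{eq:clear}
 \E\big[\rho_\delta(\bfa)^{-1/4}|D\Phi_\delta\bfv|^2\big]\le C|v|^2
\end{equation}
for all initial conditions $(x,v)$ with $x\in H$, where $C$ does not
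depend on $\delta$.

This suffices. Indeed, follow the process by $\Phi_\delta$, and then by
a fixed element of $\Diff$ which maps $H\setminus\{|y|<1\}$ into $H'$.
The state ends in $H'$ unless $|y|<\sqrt\delta$ before the dilation, in
which case $\rho_\delta\le2\delta$. Hence
\[
 \|TQ\|_H\le C\|Q\|_{H'}+C\delta^{1/4}\|Q\|,
\]
and we let $\delta\to0$.

\emph{Case $k\ge3$.} Run two systems (\ref{eq:ideal}) in succession,
each for unit time, without drift or gauge. The first acts on the
coordinates $(y_1,y_2)/3$, with $\beta=1$ where
$|(y_3,\dots,y_k)|\le3$. The second acts on $(y_2,y_3)$, with $\beta=1$
where $|(y_1,y_4,\dots,y_k)|\le1$. Where $\beta=1$, each is a Gaussian
translation conjugated by $\psi$.

To end in $|y|\le r\le1$, the intermediate state must satisfy
$|(y_1,y_4,\dots,y_k)|\le r$ and $|(y_2,y_3)|\le2$. This has probability
at most $Cr$. The second step then succeeds with probability at most
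$Cr^2$. Thus $\mathbb P(|y|\le r)\le Cr^3$, and
$\E\rho_\delta^{-11/8}\le C$. By (\ref{eq:rad}),
$|D\Phi_\delta|^2\le C/\rho_\delta$ on $H$. Since $\bfv$ has moments of
all orders, H\"older's inequality gives (\ref{eq:clear}).

\emph{Case $k=2$.} Let $J$ be the rotation by a right angle, and put
$\theta=(1-t)/3$ and $\rho=|y|^2+\theta$. Run (\ref{eq:ideal}) for
$0\le t\le1-3\delta$, with $\beta=1$ on $H$ and
\[
 \bfw=\chi(|y|)\frac y\rho,\qquad
 \omega(v)=\chi(|y|)\frac{\langle v_y,Jy\rangle}{\rho}\,J .
\]
Write $p=\langle v_y,y\rangle$ and $q=\langle v_y,Jy\rangle$, so that
$p^2+q^2=|y|^2|v_y|^2$. On $|y|<1$ the equations are
\[
 dy=\frac y\rho\,dt+dW,\qquad
 dv_y=\Big(\frac{v_y}\rho-\frac{2p\,y}{\rho^2}\Big)dt+\frac q\rho\,J\,dW,
 \qquad dv_z=0 .
\]
It\^o's formula gives
\begin{align*}
 \rho^{7/2}(\partial_t+\A_t)\big(\rho^{-3/2}|v_y|^2\big)
 &=\big(\tfrac12\rho-3\rho+\tfrac{15}2|y|^2-3|y|^2\big)|v_y|^2\\
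 &\quad+\big(2\rho|v_y|^2-4p^2+2q^2\big)-6q^2
 \;=\;-\tfrac12\theta|v_y|^2 .
\end{align*}
The three groups come from $\rho^{-3/2}$, from $|v_y|^2$, and from their
covariation. Similarly,
\[
 \rho^{5/2}(\partial_t+\A_t)\rho^{-1/2}=-\tfrac56\rho+\tfrac12|y|^2\le0 .
\]
Define on $H$
\[
 V_t=\chi(|y|)\big(\rho^{-3/2}|v_y|^2+\rho^{-1/2}|v_z|^2\big)
      +(1-\chi(|y|))\,g .
\]
Then $(\partial_t+\A_t)V_t\le0$ on $|y|<1$. On the rest of $H$, the
coefficients and $V_t$ are smooth up to $t=1$, and $V_t$ is uniformly
positive definite. Hence $(\partial_t+\A_t)V_t\le CV_t$ on $H$, with $C$
independent of $\delta$. Since $V_0\le Cg$, we get
$\E V_{1-3\delta}\le C|v|^2$. At that time $\theta=\delta$, and
(\ref{eq:rad}) gives
$|D\Phi_\delta\bfv|^2\le C\rho_\delta^{1/2}V_{1-3\delta}(\bfv)$. This
proves (\ref{eq:clear}). $\Box$

\section{Contracting the remaining graph}
\label{sec:graph}

Fix a handle decomposition of $\X$ with one $0$-handle, and let $H_1$ be
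the union of the handles of index at most one. It is a regular
neighbourhood of a bouquet of circles $K$, with vertex $o$. The loops of
$K$ represent generators $\gamma_1,\dots,\gamma_r$ of $G=\pi_1(\X)$. For
spheres and real projective spaces of dimension $2$ or $3$ we use the
standard decomposition, so that $K$ is a point or a projective line.

Let $\Gamma$ be a covering graph of $K$ of finite degree $N$, not
necessarily connected, with edges parametrized by $s\in[0,1]$. For a
continuous map $F:\Gamma\to\X$ which is smooth on each closed edge $e$,
put
\[
 \En(F,Q)=\max_{i,s}\frac1N\sum_{e\text{ above }\gamma_i}
            Q\big(\partial_sF_e(s)\big),\qquad
 \kappa(F)=\sup_{\tau>0}\ \inf_{T\in\Sc_\tau}\En(F,Tg).
\]
Both are zero if there are no edges. By Proposition~\ref{p:diff},
$\kappa(\Phi\circ F)=\kappa(F)$ for $\Phi\in\Diff$, and
$\kappa(F)\le\En(F,g)$.

Call $F$ a \emph{good embedding} if it is injective, each closed edge is
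immersed, and near each vertex the image is, in some chart, a union of
distinct rays in a hyperplane. We take the inclusion $F_K$ of $K$ to be
good, and we aim to prove that $\kappa(F_K)=0$.

No isotopy can shrink a non-contractible loop. Noise, however, can
replace a graph by a double cover, by tossing a coin between the two
sides of a hypersurface.

\begin{prop}\label{p:coin}
Let $F$ be a good embedding whose image lies in the interior of a
hypersurface $\Sigma$, possibly one-sided. Assume that at each point of
the image some $\sigma_i$ is transverse to $\Sigma$. Let $F'$ be the
embedded double cover obtained by pushing $F$ to both sides of $\Sigma$
in a thin tubular neighbourhood. Then $F'$ is good, and
$\kappa(F)\le\kappa(F')$.
\end{prop}

\paragraph*{Proof} Near the image, take tubular coordinates $(y,z)$,
with $z\in\Sigma$, $|y|<3$, and $y$ defined up to sign. The column
vector $b=(dy(\sigma_i))_i$ does not vanish. Multiplying $y$ by a
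positive function, we arrange that $|b|$ is constant on $\Sigma$. Then
$F'=(\pm2,F)$, which is a good embedding. The gauge
\[
 \omega=\frac{db\,b^\top-b\,db^\top}{|b|^2}
\]
does not depend on the sign of $y$. Extend it to $\X$ by a cutoff.

Start from $(x,v)=(F_e(s),\partial_sF_e(s))$, and run the system without
feedback for a time $\delta$. In (\ref{eq:var}), the noise coefficient
of $\bfv_y$ is $db(\bfv)^\top+b^\top\omega(\bfv)$. It vanishes at
$(x,v)$, since $v$ is tangent to $\Sigma$ and $|b|$ is constant there.
It is thus $O(\sqrt t)$ at time $t$, in every $L^p$. Stopping on exit
from a fixed small neighbourhood of $x$, we obtain in every $L^p$,
uniformly in $e$ and $s$,
\[
 y=b(x)^\top W(\delta)+O(\delta),\qquad \bfv_y=O(\delta),\qquad
 (z,\bfv_z)=(x,v)+O(\sqrt\delta).
\]

Now apply $\varphi_t$ to the coordinate $y$, with $e^t=R/\sqrt\delta$,
cutting off its generating field away from the graph. This
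diffeomorphism has Lipschitz constant polynomial in $1/\delta$, while
the exit probability is smaller than any power of $\delta$. Exits can
therefore be neglected. The new value of $y$ is
$\psi(Ry/\sqrt\delta)$. By (\ref{eq:rad}), the new value of $\bfv_y$ is
$O(R\sqrt\delta)$.

Let $\delta\to0$ and then $R\to\infty$. The new $y$ converges in law to
$\pm2$ with equal probabilities. For any continuous $Q$, the expected
final value of $Q$ thus converges, uniformly in $e$ and $s$, to the
average of $Q(\partial_sF')$ over the two lifts of $e$. The duration
tends to zero. Taking $Q=Tg$ with $T\in\Sc_\tau$ proves the inequality.
$\Box$

\medskip
If $G$ is not a $2$-group, no tower of double covers of $K$ lifts to the
universal cover of $\X$. The next proposition shows that some tower
lifts on almost all of its edges. The proof is a coalescing coupling of
random walks on $G$, and it is here that finiteness is used.

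\begin{prop}\label{p:tower}
Let $G$ be finite and $\epsilon>0$. There are a tower of double covers
$\Gamma_l\to\dots\to\Gamma_0=K$ and a labelling $\ell$ of the vertices
of $\Gamma_l$ by $G$ with the following property. For each $i$, all but
a fraction at most $\epsilon$ of the edges $\xi\to\xi'$ above
$\gamma_i$ satisfy
\[
 \ell(\xi)^{-1}\gamma_i\,\ell(\xi')=1 .
\]
\end{prop}

\paragraph*{Proof} Fix $\theta_1,\dots,\theta_l\in G$. The vertices of
$\Gamma_k$ are the words $\xi\in\{0,1\}^k$, with labels
$\ell(\xi)=\theta_1^{\xi_1}\cdots\theta_k^{\xi_k}$. Call
$\Delta=\ell(\xi)^{-1}\gamma_i\ell(\xi')$ the \emph{defect} of an edge
$\xi\to\xi'$ above $\gamma_i$. We define $\Gamma_k$ by lifting each
edge of $\Gamma_{k-1}$ as follows.

If $\Delta=1$, its lifts are $\xi0\to\xi'0$ and $\xi1\to\xi'1$, and both
have defect $1$. If $\Delta\ne1$, its lifts are $\xi0\to\xi'1$ and
$\xi1\to\xi'0$, with defects $\Delta\theta_k$ and
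$\theta_k^{-1}\Delta$.

Choose the $\theta_k$ independently and uniformly in $G$. In the second
case, each new defect equals $1$ with probability $1/|G|$. The expected
fraction of edges above $\gamma_i$ with nontrivial defect is therefore
at most $(1-1/|G|)^l$. For some choice of the $\theta_k$, the sum of
these fractions over $i$ is at most $r(1-1/|G|)^l$. Take $l$ large.
$\Box$

\begin{prop}\label{p:graph}
Assume that $G$ is finite, and that $n\ne3$ or $\X$ is $S^3$ or
$SO(3)$. Then $\kappa(F_K)=0$.
\end{prop}

\paragraph*{Proof} \emph{Realizing double covers.} Let $n\ge3$, and let
$F$ be a good embedding of $\Gamma$. We show that, after an isotopy,
Proposition~\ref{p:coin} can produce any prescribed double cover of
$\Gamma$. By local rotations and (H2), we arrange two things. The
hyperplane at each vertex is transverse to some $\sigma_i$, and at one
interior point of each edge the noise has rank at least two modulo the
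tangent to the edge.

At a point of an edge, consider the lines of covectors $\zeta$ with
$\zeta(\partial_sF)=0$ and $\zeta\sigma\ne0$. By (H2), they form the
complement of a proper projective subspace of $\R P^{n-2}$, which is
nonempty and connected. The condition $\zeta\sigma\ne0$ is open. Local
choices can therefore be joined into a smooth line field along the edge
which agrees near its ends with the conormals of the vertex
hyperplanes.

Near the distinguished point, $\zeta$ lies in a plane of conormals on
which $\zeta\mapsto\zeta\sigma$ is injective. We may insert any number
of half-turns in this plane. Each reverses the sign with which $\zeta$
is transported along the edge, so all these signs can be prescribed. A
partition of unity then gives a function $y$, defined up to sign, which
vanishes on the graph and whose differential spans this line field. Its
zero set near the graph is the required hypersurface.

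\emph{Case $n\ge4$.} Apply this construction along the tower of
Proposition~\ref{p:tower}. We obtain a good embedding $F$ of
$\Gamma_l$, homotopic to the projection onto $K$, with
$\kappa(F_K)\le\kappa(F)$.

For each element of $G$, fix a smooth loop at $o$ which represents it
and is constant near its ends. Use the constant loop for $1$. Let
$\Lambda$ bound the speeds of these loops; it does not depend on
$\epsilon$. Let $F_1$ map each edge of $\Gamma_l$ to the loop
representing its defect. Dragging each vertex $\xi$ around $\ell(\xi)$
shows that $F$ is homotopic to $F_1$. Moreover,
\[
 \En(F_1,g)\le\epsilon\Lambda^2 .
\]

We claim that $F_1$ is a limit of maps $\Phi\circ F$ with
$\Phi\in\Diff$, in the $C^1$ norm on each edge. First, drag small balls
around the vertices along the tracks of the homotopy, slightly perturbed
so that they remain disjoint, and shrink them near $o$. The new
embedding is homotopic, relative to neighbourhoods of the vertices, to a
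map which is $C^1$-close to $F_1$. In general position, that map is an
embedding, and the rest of the homotopy misses the vertices. Since
$n\ge4$, a generic one-parameter family of arcs has no crossings and no
singular points. The homotopy can thus be made an isotopy, and it
extends to an isotopy of $\X$~\cite{Hirsch}. This proves the claim.
Hence $\kappa(F_K)\le\epsilon\Lambda^2$ for every $\epsilon>0$.

\emph{Case $n\le3$.} The manifold is $S^2$, $S^3$, $\R P^2$ or
$SO(3)=\R P^3$. For spheres, $K$ has no edges. For $\R P^n$, we apply
Proposition~\ref{p:coin} to a projective hyperplane $\Sigma\supset K$.
If $n=2$, transversality follows from (H2). If $n=3$, construct the line
field $\zeta$ as above, and use half-turns to make it homotopic to the
conormal field of $\Sigma$ along $K$. An isotopy rotating the normal
discs of $K$ then gives $\Sigma$ the conormal $\zeta$. In both cases the
doubled curve misses $\Sigma$. It lies in the open ball
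$\X\setminus\Sigma$, where it can be shrunk by $\Diff$. Thus
$\kappa(F_K)\le\kappa(F')=0$. $\Box$

\section{Stochastic contraction by periodic feedback}
\label{sec:main}

All the ingredients of the main theorem are now in place.

\begin{theorem}\label{th:main}
Consider system (\ref{eq:sys}) on a closed connected manifold $\X$.
Assume \textbf{(H1)}, \textbf{(H2)} and
\begin{description}
\item[(H3)] $n\ne3$, or $\X$ is diffeomorphic to $S^3$ or $SO(3)$.
\end{description}
Then some smooth bounded feedback makes the system stochastically
contracting if and only if $\pi_1(\X)$ is finite.

In that case, for all $\lambda>0$, $\epsilon\in(0,1)$ and $x_*\in\X$,
there are a period $L>0$, a smooth $L$-periodic feedback and a smooth
$L$-periodic Riemannian metric $\bfM$ such that:
\begin{enumerate}
\item[(a)] the system is stochastically contracting in $\bfM$ with rate
 $\lambda$, and (\ref{eq:cert}) holds for a smooth periodic gauge;
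\item[(b)] the feedback vanishes outside the windows
 $[kL,(k+\epsilon)L]$, $k=0,1,\dots$;
\item[(c)] $\E\,d_g^2(\bfa(t),x_*)\le\epsilon$ for every initial
 condition $\bfa(0)$ and every $t\ge0$ outside these windows.
\end{enumerate}
\end{theorem}

\paragraph*{Proof} Necessity is Theorem~\ref{th:nec}. Assume that
$\pi_1(\X)$ is finite.

We first collapse $H_1$ onto $K$. Move $H_1$ by an isotopy into a thin
neighbourhood of $K$. Collapse the normal discs of the edges, cutting
this operation off inside a small ball around $o$ in which the edges are
rays. Then collapse that ball radially to $o$. Each collapse has the
form $y\mapsto\alpha y$, where $\alpha\in[0,1]$ is smooth and
nondecreasing in $|y|$. It is the smooth limit, as $\eta\to0$, of the
diffeomorphisms $y\mapsto(\eta+(1-\eta)\alpha)y$. The composite map
$\Phi$ therefore satisfies $T_\Phi\in\Sc_0$. Its differential sends each
unit vector over $H_1$ to a bounded multiple of a tangent vector
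$\partial_sF_K$, or to zero. Thus, for $Q\ge0$,
\[
 \|T_\Phi Q\|_{H_1}\le C\,\En(F_K,Q).
\]
Applying Proposition~\ref{p:handle} to each remaining handle in turn, we
obtain
\[
 \inf_{T\in\Sc_0}\|TQ\|\le C\,\En(F_K,Q),
\]
with $C$ independent of $Q$. Take $Q=T'g$ with $T'\in\Sc_\tau$. By
Proposition~\ref{p:graph}, the right-hand side can be made arbitrarily
small, for every $\tau>0$. Hence there are manoeuvres, with durations
tending to zero, whose operators satisfy $\|T_kg\|\to0$.

By Proposition~\ref{p:metric}(i), their final laws become independent of
the initial point, uniformly in $\Wa_g$. Along a subsequence they
converge to one probability measure $\nu$. So $\Sc_0$ contains the
operator $\alpha+Q\mapsto\int\alpha\,d\nu$. All but an arbitrarily small
part of $\nu$ is carried by finitely many disjoint closed balls, and
$\Diff$ can move these into any neighbourhood of $x_*$. It follows that
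$\Sc_0$ contains
\begin{equation}\label{eq:reset}
 \alpha+Q\ \longmapsto\ \alpha(x_*).
\end{equation}

Choose $L$ so small that, without feedback,
$\E\,d_g^2(\bfa(t),\bfa(0))\le\epsilon/4$ for $t\le L$. Let $B$ bound
the operator norm of the motion without feedback or gauge over such
times. Choose $\eta<\min(\epsilon/4,\ e^{-2\lambda L}/B)$. By
(\ref{eq:reset}), some manoeuvre of duration at most $\epsilon L$
satisfies
\[
 \|Tg\|\le\eta,\qquad \|T\,d_g^2(\cdot,x_*)\|\le\eta .
\]
Perform it at the start of every period. Then (b) holds, and the
triangle inequality gives (c). Finally,
$\|T_{0,L}g\|\le B\eta<e^{-2\lambda L}$, so
Proposition~\ref{p:metric}(ii) gives (a). $\Box$

\begin{cor}\label{cor}
A closed connected manifold, of any dimension $n\ge1$, carries a
stochastically contracting system if and only if its fundamental group
is finite. The noise can be taken nondegenerate, and the drift and the
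metric smooth and time-periodic.
\end{cor}

\paragraph*{Proof} Necessity is Theorem~\ref{th:nec}, which also settles
$n=1$. For $n=2$ and $n\ge4$, apply Theorem~\ref{th:main} with fields
$\bfh_j$ and $\sigma_i$ spanning every tangent space. For $n=3$,
Perelman's theorem states that a closed manifold with finite fundamental
group has a metric of constant positive curvature~\cite{MT}. Brownian
motion in a metric with $\mathrm{Ric}\ge2\lambda g$ satisfies
(\ref{eq:def}) with $\bfM=g$~\cite{RS}. $\Box$

\paragraph*{Remark 6.1 [Rank of the noise]} In (H2), two cannot be
replaced by one. By Theorem~\ref{th:nec}(ii), a single nowhere vanishing
noise field on $SO(3)$ or on $\R P^5$ admits no contracting feedback,
even with full actuation.

\paragraph*{Remark 6.2 [Common and independent noises]} There is no
conflict with the obstruction $\pi_1=\pi_2=0$ of~\cite{ER}. A gauge may
have holonomy, so the couplings along a loop need not come from one
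stochastic flow. For two trajectories driven by independent noises, as
in~\cite{PTS,PS}, part (c) gives
$\E\,d_g^2(\bfa(t),\bfb(t))\le4\epsilon$ outside the windows.

\paragraph*{Example} Consider the attitude $R\in SO(3)$ of a rigid body
which can be steered about only two of its axes, with noise in the two
actuators:
\[
 dR=R\,\Omega_1(u_1dt+S_1\circ dW_1)+R\,\Omega_2(u_2dt+S_2\circ dW_2).
\]
Here $\Omega_1,\Omega_2$ generate the rotations about two orthogonal
axes. Their bracket generates the third rotation, so (H1) holds. If
$S_1S_2\ne0$, then (H2) holds too. However small $S_1$ and $S_2$ are, a
smooth periodic feedback then makes the system globally contracting at
any prescribed rate. It also holds the body near a prescribed attitude,
in mean square, for all but an arbitrarily small fraction of the time.
If $S_1S_2=0$, Theorem~\ref{th:nec}(ii) shows that no smooth bounded
feedback makes the system contracting.

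\section{Conclusion}
\label{sec:conc}

For contraction of laws in time- and state-dependent Riemannian metrics,
an infinite fundamental group is the only obstruction that a closed state
space can present. Outside dimension three, and on $S^3$ and $SO(3)$,
this remains true for each given system with bracket generating
actuators and noise of rank at least two. Three questions are left open:
prescribed noise on the other spherical $3$-manifolds, time-independent
feedback, and bounds on the gains and on the condition number of the
metric.

\end{document}
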